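\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\KL}{D_{\mathsf{KL}}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\textbf{The communication cost of matching the Poisson binomial mechanism in high dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Poisson binomial mechanism (PBM) estimates the mean of $n$ vectors in the unit ball of $\R^d$ through secure aggregation. It is unbiased, needs no shared randomness, and has order-optimal error under $\varepsilon^2/2$-concentrated differential privacy. Each of its messages, if exposed, leaks only $O(n\varepsilon^2)$ nats. We determine how few bits a mechanism with all these guarantees can use when $\varepsilon\le1$ and $K=n^2\varepsilon^2$ lies between $1$ and $d$. The answer is
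\[
\Theta\big(K\log(2+d/K)+\log n\big)
\]
bits per client. PBM uses $\Theta(d\log n)$ bits, and the previous lower bound was $\Omega(K)$. If the parties share a seed with $S$ values, the cost becomes $\Theta(K\log(2+d/(SK)))$, up to an additive $O(\log n)$.

The lower bound compares the clients' messages with a second set of messages drawn conditionally on the same aggregate. It uses both privacy guarantees but no property of addition, so it also applies to shuffling and to any other aggregator. The matching mechanism is a random-access protocol in which collisions improve privacy and cause no bias.
\end{abstract}

\section{Introduction}

Secure aggregation (SecAgg) \cite{secagg} shows a server only the sum of the clients' messages in a finite group. When the messages are suitably randomized, the sum is differentially private and estimates the clients' mean about as well as a trusted curator could \cite{ddg,skellam}. Chen, \"Ozg\"ur and Kairouz \cite{pbm} achieved this with an exactly unbiased estimator, using the Poisson binomial mechanism. They also argued that stronger privacy should make communication cheaper, and asked for a lower bound on the communication cost.

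The question is most relevant when the dimension $d$ exceeds $K=n^2\varepsilon^2$, as it does when a large model is trained with a small privacy budget per round. In this regime the server learns only about $K$ nats, while PBM sends $\Theta(d\log n)$ bits per client. Chen, Choquette-Choo, Kairouz and Suresh \cite{price} proved that $\Omega(K)$ bits are necessary for unbiased estimation. They came within a logarithmic factor by having all clients apply the same random projection to dimension $K$. PBM has no such coordination: its frame is fixed once, and each client then uses its own coins.

We show that the guarantees of PBM cannot be obtained with $O(K)$ bits in this model when $d\gg K$. The intuition is as follows. Clients with independent coins cannot agree on which directions to report. Privacy forces the aggregate to consist of about $K$ small anonymous pieces, since a large piece could be traced to its owner. Each piece then needs its own address of $\log(d/K)$ bits. Our proof makes this precise without assuming that the messages are sparse or that the decoder is linear.

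\paragraph{Our contributions.}
\begin{itemize}
\item For $\varepsilon\le1$ and $1\le K\le d$, we prove that $\Omega(K\log(2+d/(SK)))$ bits are necessary with an $S$-valued seed. The bound applies to unbiased protocols with order-optimal error whose aggregate is R\'enyi private at order $2$ and whose individual messages leak $O(n\varepsilon^2)$ nats.
\item We construct an exactly unbiased SecAgg mechanism with these guarantees, private at every R\'enyi order, that matches the bound up to a constant factor and an additive $O(\log n)$.
\item We show that without a seed, exact unbiasedness alone requires a group of order at least $nd+1$. The additive term is therefore necessary in that case.
\end{itemize}

\subsection{Problem setup and prerequisites}

Client $i\in[n]$ holds $x_i\in\R^d$ with $\|x_i\|\le1$, and the server estimates $\mu=\frac1n\sum_ix_i$. We take $n\ge2$. Norms of vectors are Euclidean, $\log$ has base $2$, and divergences and mutual information are in nats.

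\paragraph{Secure aggregation.}
All parties see a seed $U$ that is independent of the data and takes at most $S$ values. The model of \cite{pbm} has $S=1$. Client $i$ computes a message $Z_i$ from $(x_i,U)$ and its own independent coins. The messages lie in a finite abelian group $\mathcal Z$. The server sees $W=\sum_iZ_i$ and outputs $\hat\mu(W,U)$. The communication cost is $b=\log|\mathcal Z|$, and the mean squared error (MSE) is $\sup_x\E\|\hat\mu-\mu\|^2$.

Our main lower bound allows a \emph{general aggregator}. Here the messages lie in arbitrary standard Borel spaces, and $W$ is any randomized function of $(Z_1,\dots,Z_n,U)$ with at most $2^b$ values.

\paragraph{Differential privacy.}
Two datasets are neighbors if they differ in one client's vector. For $\alpha>1$, write $D_\alpha(P\|Q)=\frac1{\alpha-1}\ln\E_Q(dP/dQ)^\alpha$. In particular $D_2=\ln(1+\chi^2)\ge\KL$.

\begin{definition}[R\'enyi differential privacy \cite{mironov}]
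A protocol is $(\alpha,\rho)$-RDP if the laws of $(W,U)$ on any two neighbors have $D_\alpha\le\rho$.
\end{definition}

Being $(\alpha,\alpha\varepsilon^2/2)$-RDP for all $\alpha>1$ is called $\varepsilon^2/2$-concentrated DP \cite{bs}.

\begin{definition}[Local leakage]
A protocol has local leakage at most $\lambda$ if, for every client $i$ and seed value, the laws of $Z_i$ on any two inputs have $\KL\le\lambda$.
\end{definition}

Local leakage measures the protection that remains if SecAgg fails or all other clients collude. PBM sends $\Theta(d)$ independent samples $\mathsf{Binom}(m,p)$ with $|p-\frac12|\le\theta\le\frac14$, so its local leakage is $O(dm\theta^2)$. Choosing $m\theta^2=\Theta(n\varepsilon^2/d)$ in \cite[Theorem~2.1]{pbm} gives the following guarantees, with an absolute constant $C$.

\begin{definition}\label{def:match}
A SecAgg protocol \emph{matches PBM} with constant $C$ if it is unbiased on every dataset, satisfies $\varepsilon^2/2$-concentrated DP, has local leakage at most $Cn\varepsilon^2$, and has MSE at most $Cd/K$.
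\end{definition}

\subsection{Related works}

The closest result is the $\Omega(K)$ bound of \cite{price}. It is a bound on compressing one vector, and privacy enters it only through the target error. The upper bound $O(K\log n)$ in that paper uses a shared sketch and modular clipping. Without privacy, $O(K+\log(nd))$ bits suffice even with no seed (Remark~\ref{rem:needed}). A compression argument therefore cannot give our bound.

In the local model, Chen, Kairouz and \"Ozg\"ur \cite{trilemma} combine Kashin's representation, coordinate sampling and randomized response, as our mechanism does. In that model a client can send a short seed of its own in place of shared randomness \cite{ft}. Acharya and Sun \cite{as} showed that private coins increase the communication needed for locally private heavy hitters. A trade-off in which $S$ seed values act like a reduction of the domain by a factor $S$ appears in distributed testing \cite{domain}.

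In the shuffle model, coordinate-sampling protocols \cite{amplify,gd} attach an index to every sampled bit. Asi et al.\ \cite{asi} proved that optimal accuracy requires many messages. Our bound concerns the number of bits in the aggregate, however the messages are formatted.

We use several classical ideas. Comparing two posterior samples through their overlap is standard in the statistical physics of inference \cite{zk}. The slots of our mechanism follow ALOHA \cite{aloha} and dining-cryptographers networks \cite{chaum}, and linear hashing of a sum goes back to K\"orner and Marton \cite{km}. The bound $nd+1$ uses the substitution method for tensor rank \cite{bcs}. For $d=1$ it rests on the known fact that the $n$-party W tensor has rank $n$ \cite{wstate}.

\section{Main Results}

Throughout, $K=n^2\varepsilon^2$. We begin with the lower bound, which also tolerates a small bias.

\begin{theorem}\label{thm:lower}
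Let $0<\varepsilon\le1$. Consider a protocol with a general aggregator that is $(2,\varepsilon^2)$-RDP, has local leakage at most $\lambda$ and MSE at most $V$, and satisfies $\|\E\hat\mu-\mu\|\le1/(4\sqrt n)$ on every dataset. Put $\Lambda=K+n\lambda$. If $d\ge S\Lambda$, then
\[
b\ \ge\ 2^{-20}\,\frac{d^2}{(V+1)^2\Lambda}\,\log\frac{2d}{S\Lambda}.
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Let $1\le K\le d$ and $S\ge1$. Algorithm~\ref{alg} is a SecAgg protocol, with the same encoder for all clients, that
\begin{itemize}
\item is unbiased and has MSE $O(d/K)$;
\item is $(\alpha,\alpha\varepsilon^2/2)$-RDP for every $\alpha>1$;
\item makes the sum of any $t$ clients' messages $(2,\varepsilon^2n/t)$-RDP for each seed value, and so has local leakage at most $n\varepsilon^2$;
\item uses $O\big(K\log(2+d/(SK))+\log n\big)$ bits per client.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:rank}
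Every unbiased SecAgg protocol with $S=1$ has $|\mathcal Z|\ge nd+1$.
\end{theorem}

For $d=1$, the scalar PBM with $m=1$ works in $\Z_{n+1}$, so its group is the smallest possible. In high dimension the three theorems combine as follows.

\begin{corollary}\label{cor}
Fix a sufficiently large constant $C$. Let $\varepsilon\le1$ and $1\le K\le d$, and let $b^*(S)$ be the least cost of a protocol that matches PBM with constant $C$ using an $S$-valued seed. Then
\[
\Omega\Big(K\log\Big(2+\frac d{SK}\Big)\Big)\le b^*(S)\le O\Big(K\log\Big(2+\frac d{SK}\Big)+\log n\Big),
\]
and $b^*(1)=\Theta(K\log(2+d/K)+\log n)$. The implied constants depend only on $C$.
\end{corollary}

Thus, when also $K\ge\log n$, the cost is $O(K)$ if and only if the seed has at least $\log(d/K)-O(1)$ bits. Table~\ref{tbl} compares the bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
 & shared randomness & bits per client & bias\\
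\hline
PBM \cite{pbm} & none & $\Theta(d\log n)$ & no\\
Sketched discrete Gaussian \cite{price} & a sketch & $O(K\log n)$ & yes\\
Lower bound of \cite{price} & not restricted & $\Omega(K)$ & no\\
\hline
Corollary~\ref{cor} & none & $\Theta(K\log(2+\frac dK)+\log n)$ & no\\
Corollary~\ref{cor}, $K\ge\log n$ & $S$ values & $\Theta(K\log(2+\frac d{SK}))$ & no\\
\hline
\end{tabular}
\caption{Communication at MSE $O(d/K)$, for $\varepsilon\le1$ and $1\le K\le d$. The last two rows assume local leakage $O(n\varepsilon^2)$.}\label{tbl}
\end{table}

\begin{remark}[Shuffling]
Suppose each client hands at most $b_0$ bits to a shuffler. The shuffled multiset is then a general aggregate with $b=O(nb_0)$. The first lower bound in Corollary~\ref{cor} holds for general aggregators, so the same guarantees require $b_0=\Omega(n\varepsilon^2\log(2+d/(SK)))$.
\end{remark}

\section{The Lower Bound}

The proof of Theorem~\ref{thm:lower} draws a second tuple of messages with the same aggregate. Accuracy forces the two tuples to overlap. Privacy forces the overlap to be spread over many pairs of clients. Independent messages rarely overlap in high dimension, so these pairs carry a large amount of mutual information, all of which must pass through $W$.

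\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 0: a prior and a replica.}
Let $X_1,\dots,X_n$ be independent $N(0,I_d)$ vectors, and give client $i$ the input $x_i=X_i/\|X_i\|$. By rotational symmetry,
\begin{equation}\label{eq:kappa}
\E[x_iX_i^\top]=\kappa I,\qquad \kappa=\frac{\E\|X_i\|}{d}\ge\frac1{\sqrt{2d}}.
\end{equation}
Define the posterior mean and covariance
\[
h_i=\E[X_i\mid Z_i,U],\qquad C_i=\mathrm{Cov}(X_i\mid Z_i,U).
\]
Given $(Z_i,U)$, the vector $X_i$ is independent of $W$. Hence
\begin{equation}\label{eq:tower}
\E[X_i\mid W,U]=\E[h_i\mid W,U],\qquad
\E[X_iX_i^\top\mid W,U]=\E[h_ih_i^\top+C_i\mid W,U].
\end{equation}

Write $Z=(Z_1,\dots,Z_n)$. Given $(W,U)$, draw $Z'$ from the conditional law of $Z$, independently of $Z$. Let $h'_j$ be the function $h_j$ evaluated at $(Z'_j,U)$. Conditionally on $U$ alone, each of $Z$ and $Z'$ has independent components. Data processing and two applications of the chain rule give
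\begin{equation}\label{eq:pairs}
b\ln2\ \ge\ I(Z;Z'\mid U)\ \ge\ \sum_iI(Z_i;Z'\mid U)\ \ge\ \sum_{i,j}I(Z_i;Z'_j\mid U).
\end{equation}
Let $P_{ij}$ be the law of $(U,Z_i,Z'_j)$. Let $Q_{ij}$ be the law obtained by making $Z_i$ and $Z'_j$ independent given $U$. The $(i,j)$ term of \eqref{eq:pairs} is $\KL(P_{ij}\|Q_{ij})$.

\paragraph{Step 1: independent messages have small overlap.}
Let $T_i=I-C_i+(C_i-2I)_+$, where the subscript denotes the positive part of a symmetric matrix. Thus $T_i$ is $I-C_i$ with its eigenvalues truncated below at $-1$. The next lemma, proved in Appendix~\ref{app:local}, is our only use of local leakage.

\begin{lemma}\label{lem:local}
For every $i$ and every seed value $u$,
\[
\E[T_i\mid u]\succeq\E[h_ih_i^\top\mid u],\qquad
\tr\E[T_i\mid u]\le4\lambda,\qquad
\E[\|T_i\|_F^2\mid u]\le8\lambda.
\]
\end{lemma}

Put $\bar T_u=\sum_i\E[T_i\mid u]$. This matrix is positive semidefinite and has trace at most $4\Lambda$. Let $\Pi$ project onto the eigenspaces of $\E\bar T_U$ with eigenvalue at most $8\Lambda/d$. Then $\Pi$ is deterministic and has rank $r\ge d/2$. For each $u$ we have $\mathbb P(U=u)\,\Pi\bar T_u\Pi\preceq(8\Lambda/d)I$, so
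\begin{equation}\label{eq:nu}
\E\|\Pi\bar T_U\Pi\|_F^2\le\frac{8\Lambda}d\sum_u\tr\bar T_u\le\frac{32S\Lambda^2}d=:\nu.
\end{equation}

Define the overlaps $O_{ij}=\langle\Pi h_i,\Pi h'_j\rangle$. We will twice use that $0\preceq A\preceq A'$ implies $\|A\|_F\le\|A'\|_F$. Since $\E[h_i\mid U]=0$, Lemma~\ref{lem:local} and \eqref{eq:nu} give
\begin{equation}\label{eq:null}
\E_{Q_{ij}}O_{ij}=0,\qquad
\sum_{i,j}\E_{Q_{ij}}O_{ij}^2=\E\Big\|\Pi\sum_i\E[h_ih_i^\top\mid U]\,\Pi\Big\|_F^2\le\nu.
\end{equation}

\paragraph{Step 2: accuracy makes the total overlap large.}
Let $F=\Pi\,\E[\sum_iX_i\mid W,U]$. By \eqref{eq:tower} and the construction of $Z'$, we have $\sum_{i,j}\E_{P_{ij}}O_{ij}=\E\|F\|^2$. By \eqref{eq:kappa} and the bound on the bias,
\[
\E\langle\hat\mu,F\rangle=\E\Big\langle\hat\mu,\Pi\sum_iX_i\Big\rangle
\ge\kappa r-\frac{\sqrt{nr}}{4\sqrt n}\ge\frac{\sqrt r}4\ge\sqrt{\frac d{32}},
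\]
where we used $\kappa\sqrt r\ge\frac12$. Also $\E\|\hat\mu\|^2\le2(V+1)$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:first}
\sum_{i,j}\E_{P_{ij}}O_{ij}\ge\frac d{64(V+1)}=:m_1.
\end{equation}

\paragraph{Step 3: privacy spreads the overlap.}
Let $M=\sum_i\E[h_ih_i^\top\mid W,U]$. Conditional independence of $Z$ and $Z'$ gives
\[
\sum_{i,j}\E_{P_{ij}}O_{ij}^2=\E\|\Pi M\Pi\|_F^2.
\]
Put $G_i=\E[X_iX_i^\top-I\mid W,U]$. By \eqref{eq:tower} and $I-C_i\preceq T_i$,
\begin{equation}\label{eq:M}
0\preceq M\preceq\sum_iG_i+\E\Big[\sum_iT_i\ \Big|\ W,U\Big].
\end{equation}

We bound the first sum using privacy. For a standard Gaussian vector $\xi$, the functions $(\xi_a^2-1)/\sqrt2$ and $\xi_a\xi_{a'}$ with $a<a'$ are orthonormal and have mean zero. Bessel's inequality, applied to the posterior density of $X_i$ relative to its prior, gives
\[
\|G_i\|_F^2\le2\chi^2(P_{X_i\mid W,U}\|P_{X_i}).
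\]
Moreover,
\[
\E\,\chi^2(P_{X_i\mid W,U}\|P_{X_i})=\E\,\chi^2(P_{W,U\mid X_i}\|P_{W,U})\le e^{\varepsilon^2}-1\le2\varepsilon^2.
\]
The equality holds because both sides are the $\chi^2$-divergence of the joint law from the product law. The first inequality follows from joint convexity of $\chi^2$, after averaging over the other inputs and an independent copy of $X_i$. Hence $\E\|G_i\|_F^2\le4\varepsilon^2$, and $\E\|\sum_iG_i\|_F^2\le4K$.

For the second sum in \eqref{eq:M}, the matrices $T_i$ are independent given $U$. Therefore
\[
\E\Big\|\Pi\sum_iT_i\,\Pi\Big\|_F^2\le\E\|\Pi\bar T_U\Pi\|_F^2+\sum_i\E\|T_i\|_F^2\le\nu+8n\lambda.
\]
Taking a conditional expectation can only decrease this second moment. Since $d\ge S\Lambda$ gives $\nu\le32\Lambda$, we obtain
\begin{equation}\label{eq:second}
\sum_{i,j}\E_{P_{ij}}O_{ij}^2\le8K+16n\lambda+2\nu\le80\Lambda=:m_2.
\end{equation}

\paragraph{Step 4: from moments to information.}
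The following lemma is proved in Appendix~\ref{app:moments}.

\begin{lemma}\label{lem:moments}
Let $(P_a,Q_a)$ be finitely many pairs of distributions, with real statistics $O_a$ such that $\E_{Q_a}O_a=0$. Suppose that $m_1>0$, $0<\nu\le m_2$, and
\[
\sum_a\E_{P_a}O_a\ge m_1,\qquad\sum_a\E_{P_a}O_a^2\le m_2,\qquad\sum_a\E_{Q_a}O_a^2\le\nu.
\]
Then $\displaystyle\sum_a\KL(P_a\|Q_a)\ge\frac{m_1^2}{2m_2}\ln\frac{m_2}\nu$.
\end{lemma}

Apply the lemma with \eqref{eq:null}, \eqref{eq:first} and \eqref{eq:second}. By \eqref{eq:pairs},
\[
b\ge\frac{d^2}{64^2\cdot160\,(V+1)^2\Lambda}\log\frac{5d}{2S\Lambda}.
\]
Since $64^2\cdot160<2^{20}$, this proves Theorem~\ref{thm:lower}.\qed

\subsection{Proof of Theorem~\ref{thm:rank}}

Let $f(w)=n\,\E[\hat\mu\mid W=w]$, and extend $f$ linearly to complex measures on $\mathcal Z$. Write convolution as multiplication. Let $p_i$ be the law of $Z_i$ on input $0$, and let $p_i+\delta_{ij}$ be its law on the basis vector $e_j$.

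Unbiasedness says that $f$ maps the product of the message laws to $\sum_ix_i$. Consider a product with one factor per client, equal either to $p_i$ or to some $\delta_{ij}$. If exactly one factor is a difference $\delta_{ij}$, then $f$ maps the product to $e_j$. If two or more are differences, it maps the product to $0$, because mixed differences of $\sum_ix_i$ vanish.

We construct disjoint sets $A_1,\dots,A_n$, each consisting of $d$ nontrivial characters of $\mathcal Z$. Along with them we construct measures $q_i\in p_i+\mathrm{span}_{\mathbb C}\{\delta_{ij}:j\in[d]\}$ whose Fourier transforms $\widehat q_i$ vanish on $A_i$. Suppose this is done for the indices below $i$, and put
\[
v_j=q_1\cdots q_{i-1}\,\delta_{ij}\,p_{i+1}\cdots p_n\qquad(j\in[d]).
\]
Expanding the factors $q_1,\dots,q_{i-1}$ shows that $f(v_j)=e_j$. The $v_j$ are thus linearly independent. So there is a set $A_i$ of $d$ characters for which the matrix $(\widehat v_j(\chi))_{j\in[d],\chi\in A_i}$ is invertible.

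Every $\widehat v_j$ vanishes on $A_1\cup\dots\cup A_{i-1}$. It also vanishes at the trivial character, since $\delta_{ij}$ has total mass zero. Hence $A_i$ avoids all these characters. The matrix above is $(\widehat\delta_{ij}(\chi))_{j,\chi}$ times a diagonal matrix, so $(\widehat\delta_{ij}(\chi))_{j,\chi}$ is invertible too. We can therefore choose $q_i$ with $\widehat q_i=0$ on $A_i$.

After $n$ steps we have $nd$ distinct nontrivial characters, so $|\mathcal Z|\ge nd+1$.\qed

\section{A Matching Mechanism}

The mechanism has about $K$ slots, and each client speaks in each slot with probability $1/n$. A speaker sends a random address and one randomized sign. When speakers collide, their signs are multiplied, which only weakens the dependence on the data. The server reads the slots that have exactly one speaker.

\subsection{Construction}

As in PBM, we use Kashin's representation \cite{lv}. There are absolute constants $\gamma_0,\gamma_1$ with the following property. For every $d$ there are an integer $D\in[d,\gamma_1d]$ and a $d\times D$ matrix $\Phi$ of operator norm $1$ such that every $x$ in the unit ball equals $\gamma_0D^{-1/2}\Phi y$ for some $y\in[-1,1]^D$. Set
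\[
k=\lfloor K\rfloor,\qquad S'=\min\{S,\lceil D/k\rceil\},\qquad B=\lceil D/(S'k)\rceil.
\]
Then $D\le S'kB\le3D$ and $B\le1+D/(Sk)$. Pad $y$ with zeros and $\Phi$ with zero columns, so that coordinates are indexed by $(u,j,\ell)\in[S']\times[k]\times\Z_B$. The seed $U$ is uniform on $[S']$.

The server needs the number of speakers in each slot. To avoid paying $\log n$ bits per slot, we hash these counts. The set $\mathcal N$ of vectors in $\Z_{\ge0}^k$ with sum at most $2k$ has $\binom{3k}k\le8^k$ elements. Take a prime $p$ between $64^k$ and $2\cdot64^k$. Distinct elements of $\mathcal N$ are distinct modulo $p$, so a uniformly random linear form on $\Z_p^k$ agrees on a given pair with probability $1/p$. By a union bound we can fix $a\in\Z_p^k$ such that $N\mapsto\langle a,N\rangle$ is injective on $\mathcal N$.

The group is
\[
\mathcal Z=\Z_{nk+1}\times\Z_p\times\big(\Z_B\times\{\pm1\}\big)^k,
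\]
with multiplication on the signs. Finally, let $\pi=\mathbb P(N_1=1,\ \sum_jN_j\le2k)$ for independent $N_1,\dots,N_k\sim\mathsf{Binom}(n,1/n)$.

\begin{algorithm}[h]
\caption{The slotted sign mechanism}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x_1,\dots,x_n$ with Kashin representations $y_1,\dots,y_n$, and the seed $U$
\FOR{each client $i$}
\FOR{each slot $j\in[k]$, independently}
\STATE Draw $A_{ij}\sim\mathsf{Ber}(1/n)$. If $A_{ij}=0$, set $(\ell_{ij},\sigma_{ij})=(0,+1)$.
\STATE Otherwise draw $\ell_{ij}$ uniformly from $\Z_B$, and $\sigma_{ij}\in\{\pm1\}$ with mean $\frac14y_i(U,j,\ell_{ij})$.
\ENDFOR
\STATE Send $Z_i=\big(\sum_jA_{ij},\ \sum_ja_jA_{ij},\ (\ell_{ij},\sigma_{ij})_{j\in[k]}\big)$ via SecAgg.
\ENDFOR
\STATE (Server) Set $\hat y=0$. Write $N_j=\sum_iA_{ij}$, $L_j=\sum_i\ell_{ij}$ and $\sigma_j=\prod_i\sigma_{ij}$.
\STATE (Server) If $\sum_jN_j\le2k$, recover $N$ from $\langle a,N\rangle$, and set $\hat y(U,j,L_j)=4S'B\sigma_j/\pi$ for each $j$ with $N_j=1$.
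\STATE \textbf{Return:} $\hat\mu=\gamma_0D^{-1/2}\Phi\hat y$
\end{algorithmic}
\end{algorithm}

\subsection{Proof of Theorem~\ref{thm:upper}}

\paragraph{Communication.}
We have $\log|\mathcal Z|\le k(\log B+7)+\log(nk+1)+1$, which is of the claimed order.

\paragraph{Utility.}
The first component of $W$ gives $\sum_jN_j$ exactly, so the server never decodes the counts incorrectly. Slot $j$ is used with probability $\pi$. Conditionally on its use, its speaker, its address and the seed are independent and uniform. Thus $\E\hat y=\frac1n\sum_iy_i$, and $\hat\mu$ is unbiased.

We have $\mathbb P(N_1=1)\ge1/e$, and Markov's inequality gives $\mathbb P(\sum_{j\ge2}N_j\ge2k)\le\frac12$. So $\pi\ge1/(2e)$, and
\[
\E\|\hat\mu-\mu\|^2\le\frac{\gamma_0^2}D\,\E\|\hat y\|^2
=\frac{\gamma_0^2}D\cdot\frac{16(S'kB)^2}{k\pi}=O(d/K).
\]

\paragraph{Privacy.}
Fix the seed and a set of $t$ clients, one of whom changes its input. Form $(N_j,L_j,\sigma_j)$ from these $t$ clients only. The triples are independent across slots, and the sum of the $t$ messages is a function of them. It suffices to analyze one slot and compose.

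The law of $(N_j,L_j)$ does not depend on the data, and $\sigma_j=1$ when $N_j=0$. Condition on $N_j=N\ge1$ and on $L_j$. Since $L_j$ is uniform for every nonempty set of speakers, the speakers form a uniformly random $N$-subset. The changed client therefore speaks with probability $N/t$. Given the speakers and their addresses, the mean of $\sigma_j$ is at most $4^{-N}$ in absolute value. Its conditional means $\beta,\beta'$ given $(N_j,L_j)$ on the two datasets thus satisfy
\begin{equation}\label{eq:slot}
|\beta|,|\beta'|\le\frac14,\qquad|\beta-\beta'|\le\frac Nt\cdot2\cdot4^{-N}\le\frac1{2t}.
\end{equation}

For $t=n$, the likelihood ratios $(1\pm\beta)/(1\pm\beta')$ lie in $[e^{-1/n},e^{1/n}]$. Pure $\eta$-DP implies $(\alpha,\alpha\eta^2/2)$-RDP for all $\alpha>1$ \cite{bs}. The $k$ slots together therefore have $D_\alpha\le\alpha k/(2n^2)\le\alpha\varepsilon^2/2$.

For general $t$, \eqref{eq:slot} bounds the conditional $\chi^2$-divergence by $(\beta-\beta')^2/(1-\beta'^2)\le1/t^2$. A slot is nonempty with probability at most $t/n$, so its $\chi^2$-divergence is at most $1/(nt)$. Composition gives $D_2\le k/(nt)\le\varepsilon^2n/t$. The case $t=1$ bounds the local leakage.\qed

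\begin{remark}
We do not claim that the hash can be inverted efficiently. Sending each $N_j$ modulo $n+1$ avoids it, at a cost of $k\log(n+1)$ bits. The total is still of optimal order when $d/(SK)\ge n^{\Omega(1)}$.
\end{remark}

\subsection{Proof of Corollary~\ref{cor}}

Theorem~\ref{thm:upper} gives the upper bound. For the lower bound put $z=d/(SK)$. Definition~\ref{def:match} allows $\Lambda=(C+1)K$ and $V+1\le(C+1)d/K$. If $z\ge(C+1)^2$, Theorem~\ref{thm:lower} gives
\[
b\ge2^{-20}(C+1)^{-3}K\log(2\sqrt z)=\Omega(K\log(2+z)).
\]

For smaller $z$ we need only $b=\Omega(K)$, the compression bound of \cite{price}. We include a proof that covers seeds. Give every client the same input $X/\|X\|$, where $X\sim N(0,I_d)$. Then $\E\langle\hat\mu,X\rangle=\E\|X\|\ge\sqrt{d/2}$. By Cauchy--Schwarz and inequality \eqref{eq:gauss} below,
\[
\frac d{4(V+1)}\le\E\big\|\E[X\mid W,U]\big\|^2\le2I(X;W\mid U)\le2b\ln2.
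\]
Finally, for $S=1$, Theorem~\ref{thm:rank} gives $b\ge\log n$.\qed

\medskip
In the last display one also has $I(X;W\mid U)\le n\lambda$. So the local leakage in Definition~\ref{def:match} is of the smallest order compatible with the MSE.

\begin{remark}[The role of the assumptions]\label{rem:needed}
The logarithmic factor is caused by privacy. Without it, use a single slot with a counter modulo $n+1$. A speaker sends the index of a random block of $k$ coordinates and an unbiased sign for each of them. Rescaling the output when exactly one client speaks gives an unbiased estimator with MSE $O(d/k)$, using $k+O(\log(nd))$ bits and no seed.

For general aggregators, some restriction on the messages is necessary. An aggregator that receives the raw inputs can draw a seed with $\lceil D/k\rceil$ values, run Algorithm~\ref{alg} itself, and append the seed to its output. This uses $O(K+\log(nd))$ bits.
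\end{remark}

\section{Conclusion}

For $\varepsilon\le1$ and $1\le K\le d$, the communication of PBM can be reduced from $\Theta(d\log n)$ to $\Theta(K\log(2+d/K)+\log n)$ bits while keeping the guarantees of Definition~\ref{def:match}. Without shared randomness it can be reduced no further. We have not shown that the factor $\log(d/K)$ is necessary for SecAgg protocols whose individual messages are unprotected. That case and the range $\varepsilon\gg1$ remain open.

\appendix
\section{Additional Proofs}

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Condition on $U=u$ throughout, and drop the index $i$. Let $\varphi(c)=c-1-\ln c\ge0$. The Gaussian maximizes entropy for a given covariance. Hence a law $P$ with mean $h$ and covariance eigenvalues $c_1,\dots,c_d$ satisfies
\begin{equation}\label{eq:gauss}
2\KL(P\|N(0,I))\ge\|h\|^2+\sum_a\varphi(c_a).
\end{equation}
Convexity of $\KL$ gives $I(X;Z)\le\lambda$. Applying \eqref{eq:gauss} to the posterior of $X$ and averaging, we get
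\[
\E\|h\|^2+\E\sum_a\varphi(c_a)\le2\lambda.
\]

From $\varphi(c)=\int_1^c\frac{s-1}s\,ds$ we have $\varphi(c)\ge(c-1)^2/4$ for $c\le2$, and $\varphi(c)\ge\frac14+\frac{c-2}2$ for $c\ge2$. Consequently
\[
\max\{1-c,-1\}^2\le4\varphi(c),\qquad(c-2)_+\le2\varphi(c).
\]
The first inequality gives $\E\|T\|_F^2\le8\lambda$. The law of total covariance gives $\E[I-C]=\E[hh^\top]$, so
\[
\E T=\E[hh^\top]+\E(C-2I)_+\succeq\E[hh^\top].
\]
By the second inequality, the trace of $\E T$ is at most $\E\|h\|^2+2\E\sum_a\varphi(c_a)\le4\lambda$.\qed

\subsection{Proof of Lemma~\ref{lem:moments}}\label{app:moments}

Put $L=\ln(m_2/\nu)\ge0$ and $g(y)=L(2y-y^2)$. With $s=L(1-y)^2$,
\[
(e^g)''(y)=Le^L(4s-2)e^{-s}\le4e^{-3/2}Le^L\le Le^L.
\]
Taylor's theorem gives $e^{g(y)}\le1+2Ly+\frac12Le^Ly^2$ for all real $y$.

Let $Y_a=m_1O_a/m_2$. The Donsker--Varadhan inequality, $\ln x\le x-1$, and $\E_{Q_a}Y_a=0$ give
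\[
\KL(P_a\|Q_a)\ge\E_{P_a}g(Y_a)-\ln\E_{Q_a}e^{g(Y_a)}\ge\E_{P_a}g(Y_a)-\tfrac12Le^L\,\E_{Q_a}Y_a^2.
\]
Summing over $a$,
\[
\sum_a\KL(P_a\|Q_a)\ge L\Big(\frac{2m_1^2}{m_2}-\frac{m_1^2}{m_2}\Big)-\frac L2\cdot\frac{m_2}\nu\cdot\frac{m_1^2\nu}{m_2^2}=\frac{Lm_1^2}{2m_2},
\]
as claimed.\qed

\end{document}
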